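# A short proof of the limit theorems for the conditional error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiwitt and Neumeyer (2010) obtained uniform expansions and Gaussian limits for two residual-based estimators of the conditional error distribution at a fixed interior value of a scalar covariate. We give a simpler proof of both theorems. For the kernel estimator, the effect of the residuals is controlled by monotonicity and Bernstein's inequality for rectangles, without entropy bounds or chaining. The empirical likelihood estimator requires in addition one short chaining argument. Our assumptions are those of the original theorems or weaker, apart from moment and differentiability conditions that are implicit in their formulas and are stated here. Two misprints in the second theorem are corrected.

AMS 2020 Classification: Primary 62G08, Secondary 62G20, 62G30

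Keywords and Phrases: Bernstein's inequality, conditional distribution function, empirical likelihood, kernel estimation, residual process

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0, \tag{1.1}$$

with a covariate in $[0,1]$ and a smooth unknown function $m$. The law of the error may depend on the covariate. We write $F(\cdot|t)$, $f(\cdot|t)$ and $E_t$ for its distribution function, density and expectation given $X=t$, and $f_X$ for the density of $X$. Kiwitt & Neumeyer (2010), abbreviated KN, estimate $F(\cdot|x)$ at a fixed $x\in(0,1)$ from residuals, first with kernel weights and then with empirical likelihood weights. Their Theorems 2.1 and 3.1 describe the asymptotic behaviour of the two estimators.

The difficulty is that a residual is at most $y$ when $(X_i,\varepsilon_i)$ lies below the curve $y+\hat m-m$, and this curve depends on the whole sample. KN follow Akritas & Van Keilegom (2001). They place the curve in a Hölder ball, bound the bracketing entropy of the resulting sets, prove a functional central limit theorem over that class, and substitute the random curve.

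Van der Vaart & Wellner (2007) give general theorems for such substitutions. These need either entropy conditions or a tight limit for the rescaled estimator, whereas here $\hat m-m$ may be of larger order than the process under study. For errors independent of the covariate, Müller, Schick & Wefelmeyer (2004) avoid entropy by smoothing the estimator and using inequalities for degenerate U-statistics. Related conditional estimators are studied by Veraverbeke, Gijbels & Omelka (2014). For observed errors see Stute (1986) and Horváth & Yandell (1988).

Our argument uses the fact that the kernel sees only a short window. We cut the window into about $n^{1/5}$ pieces and enclose the curve between two step functions. The region between a step function and the level $y$ consists of one rectangle per piece. A single event controls all rectangles at once, so it does not matter how the curve was obtained from the data. Only second moments of $\hat m-m$ and of its derivative enter.

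The ingredients are classical. Bernstein's inequality on a grid, combined with monotonicity, goes back to Bahadur (1966) [see also Stute (1982), and Vapnik & Chervonenkis (1974) for relative deviations]. Monotonicity was used for linear regression residuals by Koul (1969). Approximating a region by rectangles is standard in discrepancy theory [Kuipers & Niederreiter (1974)]. We are not aware of an earlier proof of the theorems of KN along these lines.

Section 2 states the result for the kernel estimator, and section 3 the result for the empirical likelihood estimator. Section 4 compares the proofs. Appendix A lists the assumptions, including those that KN leave implicit, and appendix B contains the proofs.

## 2 Kernel based estimation

Let $K,\tilde K$ be kernels and $h,b$ bandwidths with $b/h\to\lambda$. Put

$$N=nh,\qquad K_h=h^{-1}K(\cdot/h),\qquad U_i=(X_i-x)/h,\qquad K_i=K(U_i),$$

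and define $\tilde K_b$ in the same way as $K_h$. The Nadaraya–Watson estimator is

$$\hat m(t)=\frac1{n\hat f_X(t)}\sum_{i=1}^n\tilde K_b(X_i-t)Y_i,\qquad \hat f_X(t)=\frac1n\sum_{i=1}^n\tilde K_b(X_i-t).$$

With residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$, the first estimator of KN is

$$\hat F_n(y|x)=\frac{\sum_iK_iI\{\hat\varepsilon_i\le y\}}{\sum_iK_i}.$$

Let $L=K*\tilde K_\lambda$, with $L=K$ if $\lambda=0$, and let $k_0=\int K^2$, $k_1=\int KL$, $k_2=\int L^2$. For a function $a$ put

$$T_n[a]=\frac1n\sum_{i=1}^n\varepsilon_i\int K_h(t-x)\,a(t)\,\tilde K_b(X_i-t)\,dt .$$

Write $\sigma^2(t)=E_t\varepsilon^2$ and $V(y)=E_x[\varepsilon I\{\varepsilon\le y\}]$. The bias constants are

$$\mu=\frac{(mf_X)''(x)-m(x)f_X''(x)}{2f_X(x)}\int u^2\tilde K(u)\,du,\qquad B(y|x)=\mu f(y|x),$$

$$H(y|x)=\frac{1}{2f_X(x)}\,\frac{\partial^2}{\partial t^2}\Big[\{F(y|t)-F(y|x)\}f_X(t)\Big]_{t=x}\int u^2K(u)\,du .$$

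**Theorem 2.1** *Assume model (1.1) and conditions (A1)–(A3) and (T1) of appendix A.*

*(a) Uniformly in $y\in\mathbb R$,*

$$\hat F_n(y|x)=F(y|x)+\frac1{f_X(x)}\Big\{\frac1N\sum_{i=1}^nK_i\big(I\{\varepsilon_i\le y\}-F(y|x)\big)+T_n[f(y|\cdot)]\Big\}+b^2B(y|x)+o_p(N^{-1/2}).$$

*(b) If (T2) also holds, then $\sqrt N\{\hat F_n-F-h^2H-b^2B\}(\cdot|x)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process $G$ with*

$$\begin{aligned}f_X(x)\operatorname{Cov}(G(y),G(z))={}&\{F(y\wedge z|x)-F(y|x)F(z|x)\}k_0+\sigma^2(x)f(y|x)f(z|x)k_2\\&+\{V(y)f(z|x)+V(z)f(y|x)\}k_1 .\end{aligned}$$

**Remark 2.2** Condition (T2) serves only to expand the deterministic function

$$H_n(y)=\frac1{f_X(x)}\int K_h(t-x)\{F(y|t)-F(y|x)\}f_X(t)\,dt .$$

Without (T2), the proofs give part (b) of Theorems 2.1 and 3.1 with $H_n$ in place of $h^2H$.

## 3 Empirical likelihood estimation

Suppose that $E_xg(\varepsilon)=0$ for a known function $g=g(\cdot,x):\mathbb R\to\mathbb R^k$, and put $Z_i=K_i\,g(\hat\varepsilon_i)$. The second estimator of KN is

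$$\hat F_n^*(y|x)=\frac{\sum_ip_iK_iI\{\hat\varepsilon_i\le y\}}{\sum_ip_iK_i},\qquad p_i=\frac1n\,\frac1{1+\hat\eta^\top Z_i},$$

where $\hat\eta$ solves

$$\sum_{i=1}^n\frac{Z_i}{1+\hat\eta^\top Z_i}=0,\qquad \min_i\,(1+\hat\eta^\top Z_i)>0. \tag{3.1}$$

These weights maximize $\prod p_i$ subject to $\sum p_i=1$ and $\sum p_iZ_i=0$ [Owen (1990), Qin & Lawless (1994)]. Define

$$\Sigma^*=E_x[g(\varepsilon)g(\varepsilon)^\top],\qquad A(y)=(\Sigma^*)^{-1}E_x[g(\varepsilon)I\{\varepsilon\le y\}],\qquad \tau=E_x[\varepsilon g(\varepsilon)],$$

$$\gamma(t)=E_tg'(\varepsilon),\qquad \chi(t)=f_X(t)E_tg(\varepsilon),\qquad \tilde B=\mu\gamma(x).$$

**Theorem 3.1** *Assume model (1.1) and conditions (A1)–(A3), (T1) and (E1)–(E4) of appendix A. Then (3.1) has a unique solution with probability tending to one.*

*(a) Uniformly in $y\in\mathbb R$,*

$$\hat F_n^*(y|x)=\hat F_n(y|x)-\frac1{f_X(x)}\Big\{\frac1N\sum_{i=1}^nK_ig(\varepsilon_i)-T_n[\gamma]-b^2f_X(x)\tilde B\Big\}^\top A(y)+o_p(N^{-1/2}).$$

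*(b) Let (T2) also hold, and put*

$$H^*(y|x)=H(y|x)-\frac{\chi''(x)^\top A(y)}{2f_X(x)}\int u^2K(u)\,du,\qquad B^*(y|x)=B(y|x)+\tilde B^\top A(y).$$

*Then $\sqrt N\{\hat F_n^*-F-h^2H^*-b^2B^*\}(\cdot|x)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process $G^*$ with*

$$\operatorname{Cov}(G^*(y),G^*(z))=\operatorname{Cov}(G(y),G(z))+\frac{A(y)^\top SA(z)+R(y)^\top A(z)+R(z)^\top A(y)}{f_X(x)},$$

*where*

$$\begin{aligned}S&=\Sigma^*k_0+\sigma^2(x)\gamma(x)\gamma(x)^\top k_2-\{\tau\gamma(x)^\top+\gamma(x)\tau^\top\}k_1,\\ R(y)&=-\Sigma^*A(y)k_0+\{V(y)\gamma(x)-f(y|x)\tau\}k_1+\sigma^2(x)f(y|x)\gamma(x)k_2 .\end{aligned}$$

**Remark 3.2** Two formulas differ from those printed in KN. In their part (a) the factor $f_X(x)$ in front of $\tilde B$ is missing, although their Proposition B.3 and their part (b) agree with the version above. In $S$ they have $2\tau\gamma(x)^\top$ in place of the symmetric sum. This makes no difference if $k=1$ or $y=z$.

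## 4 Comparison of the proofs and conclusion

KN apply a bracketing central limit theorem three times and a uniform entropy central limit theorem once. They also use a lemma on random indices, a uniform law of large numbers for function classes, and an argument from Kiwitt, Nagel & Neumeyer (2008). These steps are replaced as follows.

- The residual indicators are handled by the rectangle bound of Lemma B.1.
- The term $T_n[f(y|\cdot)]$ equals $f(y|x)$ times a single random variable, up to a negligible error. It needs no functional limit theorem.
- Tightness for the true errors follows from Lévy's inequality, and the uniform law of large numbers from monotonicity.
- A general function $g$ is not monotone, and here one chaining argument remains (Proposition B.4). It is written out in full and needs no brackets.

For Theorem 2.1 we do not need KN's assumption that $\hat m$ converges in a Hölder norm. Their bandwidth conditions reduce to $nh^5=O(1)$, $nb^3\to\infty$ and $b/h\to\lambda$. For Theorem 3.1 we do not need their second derivative of $g$ or their fourth moment condition.

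## A Technical assumptions

Let $\mathcal U$ be a small compact neighbourhood of $x$. Constants do not depend on $n$.

**Model, kernels and bandwidths.** The following conditions are implied by those in section A of KN.

(A1) The functions $m$ and $f_X$ are twice continuously differentiable on $\mathcal U$, and $f_X(x)>0$. The function $(y,t)\mapsto f(y|t)$ is bounded and Lipschitz on $\mathbb R\times\mathcal U$.

(A2) The kernels are symmetric and Lipschitz, vanish outside $[-1,1]$ and integrate to one. They may take negative values.

(A3) $nh^5=O(1)$, $nb^3\to\infty$ and $b/h\to\lambda\in[0,\infty)$.

**Conditions implicit in the original statements.** The covariance in KN arises as a limit of local averages of $\sigma^2(t)$. Their bias $H$ arises from a Taylor expansion of $F(y|t)$ in $t$ that must be uniform in $y$. They list no conditions for these two steps, and we use the following.

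(T1) $\sigma^2(t)$ is bounded on $\mathcal U$ and continuous at $x$.

(T2) The first two $t$-derivatives of $F(y|t)$ exist and are bounded on $\mathbb R\times\mathcal U$. The second is continuous in $t$ at $x$, uniformly in $y$.

Smoothness of the density does not imply (T1). For example, with $s=|t-x|^{5/4}$, the mixture $(1-s^2)\mathcal N(0,1)+s^2\mathcal N(0,s^{-2})$ has $\sigma^2(x)=1$, but $\sigma^2(t)\to2$ as $t\to x$.

**Empirical likelihood assumptions.** Fix $\alpha\in(0,1]$ and $\delta>0$. Let $\mathcal H_\rho$ be the set of differentiable functions $\varphi$ on $[0,1]$ with

$$\sup|\varphi|+\sup|\varphi'|+\sup_{s\ne t}\frac{|\varphi'(s)-\varphi'(t)|}{|s-t|^\alpha}\le\rho .$$

(E1) The function $g$ is differentiable, $E_xg(\varepsilon)=0$, and $\Sigma^*$ is positive definite. For some $\iota>0$, $E|K_1g(\varepsilon_1)|^{2+\iota}=O(h)$. The function $\gamma$ is Lipschitz on $\mathcal U$, and $\chi''(x)$ exists.

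(E2) There is $\beta>0$ with $(h/b)(nb)^{-\beta}\to0$ such that, for all $\varphi\in\mathcal H_\delta$,

$$\Big|\int K_h(t-x)\big\{E_t[g(\varepsilon+\varphi(t))-g(\varepsilon)]-\varphi(t)\gamma(t)\big\}f_X(t)\,dt\Big|\le C\int|K_h(t-x)|\,|\varphi(t)|^{1+\beta}f_X(t)\,dt .$$

(E3) Let $\omega(e,\xi)=\sup\{|g(e+v)-g(e+w)|:\ |v|,|w|\le\delta,\ |v-w|\le\xi\}$. For some $\kappa\in(0,2(1+\alpha))$ and all $\xi>0$,

$$E[K_1^2\,\omega(\varepsilon_1,\xi)^2]\le Ch\,\xi^{2/\kappa}.$$

(E4) After modification of $\hat m$ near $0$ and $1$, $P(\hat m-m\in\mathcal H_\rho)\to1$ for every $\rho>0$.

Conditions (E2) and (E3) are taken from (A.1), the first line of (A.2) and the bandwidth conditions of KN. Condition (E4) is their assumption on $\hat m$. In (E1), the existence of $\chi''(x)$ is presupposed by their formula for $H^*$. We read their smoothness condition on $E_tg'$ with the second argument of $g$ fixed at $x$, which is how $g$ enters their theorem.

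## B Proofs

Throughout, $n$ is large and $C$ is a generic constant. Put

$$W=[x-h,x+h],\qquad \|\varphi\|^2=\frac1h\int_W\varphi^2,\qquad d=\hat m-m,$$

so that $\hat\varepsilon_i=\varepsilon_i-d(X_i)$. A term is called *negligible* if it is $o_p(N^{-1/2})$, uniformly in $y$. By (A3),

$$h=O(n^{-1/5}),\qquad N=O(n^{4/5}),\qquad n^{2/3}=o(nb),\qquad nb=O(N). \tag{B.1}$$

Hence every $o_p(n^{-2/5})$ term is negligible. Also $h^2=O(N^{-1/2})$ and $b^2=O(N^{-1/2})$.

Besides the theorems of Lindeberg and Scheffé we use five textbook facts. For (i) and (iv) see Boucheron, Lugosi & Massart (2013, chapter 2). For the others see van der Vaart & Wellner (1996, Lemma 2.3.1, Proposition A.1.2, Theorems 1.5.4 and 1.5.6). Let $\zeta_i$ be independent variables, $s_i$ independent random signs, and $a_i,a_{ij}$ constants.

(i) *Bernstein.* If $0\le\zeta_i\le c$ and $v=\sum E\zeta_i$, then $P(|\sum\zeta_i-v|>\sqrt{2cvz}+cz)\le2e^{-z}$.

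(ii) *Symmetrization.* For $p\ge1$, $E\sup_\phi|\sum(\phi(\zeta_i)-E\phi(\zeta_i))|^p\le2^pE\sup_\phi|\sum s_i\phi(\zeta_i)|^p$.

(iii) *Lévy.* $E\max_j|\sum_{i\le j}s_ia_i|^4\le2E|\sum s_ia_i|^4\le6(\sum a_i^2)^2$.

(iv) *Finite maxima.* $E\max_{j\le M}|\sum_is_ia_{ij}|\le\{2\log(2M)\max_j\sum_ia_{ij}^2\}^{1/2}$.

(v) *Weak convergence.* Call a sequence of bounded processes *equicontinuous* if for every $\epsilon>0$ there is a finite partition of $\mathbb R$ such that, for large $n$, the oscillation on every part is at most $\epsilon$ with probability at least $1-\epsilon$. Equicontinuity and convergence of the finite dimensional distributions imply weak convergence in $\ell^\infty(\mathbb R)$.

Equicontinuity is preserved under sums. It also holds for a fixed bounded function of $y$ multiplied by an $O_p(1)$ variable.

The main step is the following lemma. For a function $\varphi$ on $W$ let

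$$\Delta_n(\varphi)=\frac1N\sum_{i=1}^nK_iI\{\varepsilon_i\le\varphi(X_i)\}-\int K_h(t-x)F(\varphi(t)|t)f_X(t)\,dt .$$

**Lemma B.1** *Assume (A1)–(A3). With probability tending to one, simultaneously for all $y\in\mathbb R$ and all absolutely continuous $\varphi$,*

$$|\Delta_n(y+\varphi)-\Delta_n(y)|\le C\Big(n^{-1/10}\|\varphi\|+n^{-2/5}\|\varphi'\|+\frac{n^{3/10}\log n}{N}\Big).$$

**Proof of Lemma B.1.** By treating the positive and negative parts of $K$ separately, we may assume $0\le K\le c$. Let $\nu_n$ be the measure with mass $K_i/N$ at $(X_i,\varepsilon_i)$, and let $\nu=E\nu_n$. Then $\nu$ has total mass at most $C$ and Lebesgue density at most $C/h$. The quantity $\Delta_n(\varphi)$ is the $(\nu_n-\nu)$-measure of the region below $\varphi$.

Put $J=\lceil n^{1/5}\rceil$ and $\theta=n^{-1/10}$, and cut $W$ into intervals $W_1,\dots,W_J$ of equal length. We claim that, with probability tending to one, all rectangles $\Pi=W_j\times(v,w]$ satisfy

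$$|\nu_n(\Pi)-\nu(\Pi)|\le\theta\,\nu(\Pi)+\frac{C\log n}{\theta N}. \tag{B.2}$$

For one rectangle, (i) with $z=3\log n$ and the inequality $\sqrt{2cvz}\le\theta v+cz/\theta$ give (B.2) with probability at least $1-2n^{-3}$. Cut each strip $W_j\times\mathbb R$ into $n$ rectangles of equal $\nu$-mass. There are at most $Jn^2$ unions of consecutive ones, so (B.2) holds for all of them with probability at least $1-2J/n$. Any other $\Pi$ lies between two such unions, the inner one possibly empty, whose masses differ by at most $C/n$. As $N\le n$, the claim follows with a larger $C$.

The rest is deterministic. Let $\varphi^-$ and $\varphi^+$ equal the infimum and the supremum of $\varphi$ on each $W_j$. Then

$$\frac1h\int_W(\varphi^+-\varphi^-)\le\frac2J\int_W|\varphi'|\le Cn^{-2/5}\|\varphi'\|=:r .$$

By monotonicity of $\nu_n$ and the bound on the density of $\nu$,

$$\Delta_n(y+\varphi^-)-Cr\le\Delta_n(y+\varphi)\le\Delta_n(y+\varphi^+)+Cr .$$

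The region below $y+\varphi^\pm$ arises from the region below $y$ by adding or removing one rectangle in each strip. These rectangles have total $\nu$-mass at most $C(\|\varphi\|+r)$. Summing (B.2) over them gives

$$|\Delta_n(y+\varphi^\pm)-\Delta_n(y)|\le C\theta(\|\varphi\|+r)+\frac{CJ\log n}{\theta N}.$$

The last two displays prove the lemma. □

### B.1 Proof of Theorem 2.1

We need two routine lemmas, one on $\hat m$ and one on the true errors. Let

$$D_n[a]=\int K_h(t-x)\,a(t)\,d(t)f_X(t)\,dt .$$

**Lemma B.2** *Assume (A1)–(A3) and (T1).*

*(a) With probability tending to one, $d$ is absolutely continuous on $W$. Moreover, $\|d\|=O_p((nb)^{-1/2})$, $\|d'\|=o_p(1)$ and $\sup_W|d|=o_p(1)$.*

*(b) Uniformly over functions $a$ whose supremum and Lipschitz constant on $W$ are at most a given constant,*

$$D_n[a]=T_n[a]+b^2f_X(x)\mu\,a(x)+o_p(N^{-1/2}),\qquad T_n[a]=\frac{a(x)}N\sum_{i=1}^n\varepsilon_iL(U_i)+o_p(N^{-1/2}).$$

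**Proof of Lemma B.2.** (a) We have $d=(r_0+r_1)/(f_X+r_2)$, where $r_2=\hat f_X-f_X$ and

$$r_0(t)=\frac1n\sum_i\tilde K_b(X_i-t)\varepsilon_i,\qquad r_1(t)=\frac1n\sum_i\tilde K_b(X_i-t)\{m(X_i)-m(t)\}.$$

The random summands are bounded by $C(1+|\varepsilon_i|)b^{-1}I\{|X_i-t|\le b\}$. Their $t$-derivatives are bounded by $1/b$ times this. The means are $Er_0=0$ and

$$Er_1(t)=\int\tilde K(v)\{m(t+bv)-m(t)\}f_X(t+bv)\,dv,\qquad Er_2(t)=\int\tilde K(v)\{f_X(t+bv)-f_X(t)\}\,dv .$$

By (A1) and the symmetry of $\tilde K$, these are $O(b^2)$ and their derivatives are $O(b)$. Thus, uniformly on $W$ and for $j=0,1,2$,

$$Er_j(t)^2=O\Big(\frac1{nb}+b^4\Big)=O\Big(\frac1{nb}\Big),\qquad Er_j'(t)^2=O\Big(\frac1{nb^3}+b^2\Big)=o(1).$$

Integration over $W$ gives $\|r_j\|=O_p((nb)^{-1/2})$ and $\|r_j'\|=o_p(1)$. Hence

$$\sup_W|r_j|\le C(\|r_j\|+h\|r_j'\|)=o_p(1).$$

With probability tending to one, the denominator of $d$ therefore exceeds $f_X(x)/2$ on $W$. The quotient rule now gives (a).

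(b) Note that $T_n[a]=\int K_h(t-x)a(t)r_0(t)\,dt$. Replacing $a$ by the constant $a(x)$ changes $D_n[a]$ and $T_n[a]$ by at most $Ch(\|d\|+\|r_0\|)=o_p(n^{-8/15})$. So we may take $a=1$.

Integrate the identity $d\,f_X=r_0+r_1-d\,r_2$ against $K_h(\cdot-x)$. The last term contributes at most $C\|d\|\|r_2\|=o_p(n^{-2/3})$.

The contribution of $r_1$ has mean $b^2f_X(x)\mu+o(b^2)$, by Taylor expansion of $Er_1$. It is an average of $n$ independent terms that are bounded by $Cb/h$ and vanish unless $|X_i-x|\le h+b$. Its variance is therefore $O(b^2/N)$.

The contribution of $r_0$ is $T_n[1]=N^{-1}\sum\varepsilon_iL_n(U_i)$, where $L_n(u)=\int K(u-bv/h)\tilde K(v)\,dv$. The functions $L_n$ have uniformly bounded supports and converge uniformly to $L$. Replacing $L_n$ by $L$ thus causes a centered error with variance $o(1/N)$. □

Next consider functions $\phi(u,e)$ on the strip $|u|\le2+\lambda$, extended by zero, and put

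$$\mathbb Q_n\phi=\frac1N\sum_{i=1}^n\phi(U_i,\varepsilon_i),\qquad Q_n\phi=E\,\mathbb Q_n\phi,\qquad \mathbb G_n=\sqrt N(\mathbb Q_n-Q_n).$$

On the strip, $Q_n$ has density $f_X(x+hu)f(e|x+hu)$. Let $Q$ have density $f_X(x)f(e|x)$ there. Put $\Phi=1+|e|$ on the strip, and add $|K(u)g(e)|$ to $\Phi$ when (E1) is assumed.

**Lemma B.3** *Assume (A1)–(A3) and (T1).*

*(a) $Q_n\phi\to Q\phi$ uniformly over $|\phi|\le C\Phi^2$, and $\mathbb Q_n\phi\to Q\phi$ in probability for each such $\phi$. Further, $\max_i\Phi(U_i,\varepsilon_i)=o_p(\sqrt N)$.*

*(b) For finitely many functions with $|\phi_j|\le C\Phi$, the variables $\mathbb G_n\phi_j$ are jointly asymptotically normal with mean zero and covariances $Q[\phi_j\phi_l]$.*

*(c) The processes $y\mapsto\mathbb G_n[K(u)I\{e\le y\}]$ are equicontinuous.*

**Proof of Lemma B.3.** The densities converge pointwise. By (T1) and Scheffé's theorem, $\int(1+e^2)|dQ_n-dQ|\to0$. Under (E1), $Q_n|Kg|^{2+\iota}$ is bounded, and $Q|Kg|^{2+\iota}$ is finite by Fatou's lemma. Truncation then gives $\int\Phi^2|dQ_n-dQ|\to0$, with $Q\Phi^2<\infty$. In particular,

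$$Q_n[\Phi^2I\{\Phi>\epsilon\sqrt N\}]\to0\qquad\text{for every }\epsilon>0 .$$

A union bound gives the statement on the maximum. For bounded $\phi$ the variance of $\mathbb Q_n\phi$ is $O(1/N)$, and truncation completes (a). The display is also Lindeberg's condition. The covariances are $Q_n[\phi_j\phi_l]-hQ_n\phi_j\,Q_n\phi_l$, so (b) follows.

For (c), cut $\mathbb R$ into intervals $\mathcal Y_1,\dots,\mathcal Y_r$ of probability $1/r$ under $F(\cdot|x)$. Let

$$\Omega_j=\sup_y\big|\mathbb G_n[K(u)I\{e\in\mathcal Y_j,\ e\le y\}]\big| .$$

Apply (ii), condition on the data and sort the $\varepsilon_i$. The supremum becomes a maximum of partial sums, so (iii) gives

$$E\Omega_j^4\le96\,E\big(\mathbb Q_n[K(u)^2I\{e\in\mathcal Y_j\}]\big)^2\longrightarrow96\,(f_X(x)k_0/r)^2 .$$

Hence $\limsup_nP(\max_j\Omega_j>\epsilon)\le C/(r\epsilon^4)$. The oscillation on $\mathcal Y_j$ is at most $2\Omega_j$, and $r$ is arbitrary. □

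**Proof of Theorem 2.1.** (a) Let $\bar f=N^{-1}\sum K_i$ and $S_n(y)=N^{-1}\sum K_i(I\{\varepsilon_i\le y\}-F(y|x))$. By definition,

$$\begin{aligned}\bar f\,\{\hat F_n(y|x)-F(y|x)\}=S_n(y)&+\int K_h(t-x)\{F(y+d(t)|t)-F(y|t)\}f_X(t)\,dt\\&+\Delta_n(y+d)-\Delta_n(y).\end{aligned}$$

By Lemmas B.1 and B.2(a) and by (B.1), the second line is

$$o_p(n^{-13/30})+o_p(n^{-2/5})+O_p(n^{-1/30}N^{-1/2}\log n),$$

which is negligible. Since $f$ is Lipschitz, the integral equals $D_n[f(y|\cdot)]$ up to $C\|d\|^2=o_p(n^{-2/3})$. By Lemma B.2(b), the right-hand side is therefore

$$S_n(y)+T_n[f(y|\cdot)]+b^2f_X(x)B(y|x)+o_p(N^{-1/2}).$$

This is $o_p(1)$ uniformly in $y$, by Lemmas B.2(b) and B.3. Moreover $\bar f-f_X(x)=O_p(h^2+N^{-1/2})=O_p(N^{-1/2})$. We may thus replace $\bar f$ by $f_X(x)$, which proves (a).

(b) Put

$$\phi_y(u,e)=K(u)\big(I\{e\le y\}-F(y|x)\big)+f(y|x)L(u)\,e .$$

Then $Q_n\phi_y=f_X(x)H_n(y)$. Part (a) and Lemma B.2(b) give, uniformly in $y$,

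$$\sqrt N\{\hat F_n(y|x)-F(y|x)-H_n(y)-b^2B(y|x)\}=\frac{\mathbb G_n\phi_y}{f_X(x)}+o_p(1). \tag{B.3}$$

The process $\mathbb G_n\phi_y$ is that of Lemma B.3(c) plus two terms, each a bounded function of $y$ times an $O_p(1)$ variable. By Lemma B.3(b) and (v), the right-hand side converges weakly to a centered Gaussian process with covariance $Q[\phi_y\phi_z]/f_X(x)^2$. Multiplying out and using $E_x\varepsilon=0$ gives the stated formula. Finally, under (T2), Taylor expansion and the symmetry of $K$ give $H_n(y)=h^2H(y|x)+o(h^2)$ uniformly in $y$. □

### B.2 Proof of Theorem 3.1

The assumptions of Theorem 3.1 are in force. Put

$$\bar Z=\frac1N\sum_iZ_i,\qquad \psi(u,e)=K(u)g(e)-\gamma(x)L(u)\,e .$$

The first proof is a direct form of the chaining of Dudley (1967) and Jain & Marcus (1975). It uses a crude version of the counting argument of Kolmogorov & Tikhomirov (1959).

**Proposition B.4** *Up to negligible terms,*

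$$\bar Z=\frac1N\sum_iK_ig(\varepsilon_i)-T_n[\gamma]-b^2f_X(x)\tilde B=\mathbb Q_n\psi-b^2f_X(x)\tilde B .$$

*In particular, $\bar Z=O_p(N^{-1/2})$.*

**Proof of Proposition B.4.** We argue coordinatewise. For nonrandom $\varphi$, let $\Gamma_n(\varphi)$ be the sum

$$N^{-1/2}\sum_iK_i\{g(\varepsilon_i+\varphi(X_i))-g(\varepsilon_i)\}$$

minus its expectation.

Let $\rho\le\delta$, $\varphi\in\mathcal H_\rho$ and $\xi_l=\rho2^{-l(1+\alpha)}$. Put $\varphi_0=0$. For $l\ge1$, round the values $\varphi(j2^{-l})$, $0\le j\le2^l$, towards zero to multiples of $\xi_l$, and let $\varphi_l$ be their linear interpolation. Then

$$|\varphi_l|\le\rho,\qquad|\varphi_l-\varphi|\le2\xi_l,\qquad|\varphi_l-\varphi_{l-1}|\le10\xi_l .$$

Each node takes at most $2\cdot4^l+1$ values. As $\varphi$ varies, there are therefore at most $\exp(Cl2^l)$ pairs $(\varphi_{l-1},\varphi_l)$.

Before centering and scaling, the summands of $\Gamma_n(\varphi_l)-\Gamma_n(\varphi_{l-1})$ are bounded by $|K_i|\omega(\varepsilon_i,10\xi_l)$. So (ii), (iv), Jensen's inequality and (E3) give

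$$E\max_\varphi|\Gamma_n(\varphi_l)-\Gamma_n(\varphi_{l-1})|\le C\sqrt{l2^l}\;\xi_l^{1/\kappa}.$$

For fixed $n$, $\Gamma_n(\varphi_l)\to\Gamma_n(\varphi)$ by continuity of $g$ and (E3). Since $\kappa<2(1+\alpha)$, summation over $l$ gives $E\sup_{\mathcal H_\rho}|\Gamma_n|\le C\rho^{1/\kappa}$. As $\rho$ is arbitrary, (E4) yields $\Gamma_n(-d)=o_p(1)$.

Combining this with (E2), and using $|d|\le\delta$ and Hölder's inequality, we obtain

$$\bar Z=\frac1N\sum_iK_ig(\varepsilon_i)-D_n[\gamma]+O_p\big(\|d\|^{1+\min(\beta,1)}\big)+o_p(N^{-1/2}).$$

The $O_p$ term is negligible. For $\beta\le1$ this holds because $N(nb)^{-1-\beta}=(h/b)(nb)^{-\beta}\to0$, and for $\beta>1$ it follows from (B.1). Lemma B.2(b) now gives both expansions. Finally, $\chi(x)=0$, so

$$Q_n\psi=\int K_h(t-x)\chi(t)\,dt=\frac{h^2}2\chi''(x)\int u^2K(u)\,du+o(h^2). \tag{B.4}$$

With Lemma B.3(b) this shows $\bar Z=O_p(N^{-1/2})$. □

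The treatment of the multiplier in the next proof is a variant of that of Owen (1990).

**Proposition B.5** *With probability tending to one, (3.1) has a unique solution. Uniformly in $y$,*

$$\hat F_n^*(y|x)-\hat F_n(y|x)=-\frac{\bar Z^\top A(y)}{f_X(x)}+o_p(N^{-1/2}).$$

**Proof of Proposition B.5.** *Residual averages.* On the event $\sup_W|d|\le\xi\le\delta$ we have $|Z_i-K_ig(\varepsilon_i)|\le|K_i|\omega(\varepsilon_i,\xi)$. By (E3) and Lemma B.2(a),

$$\frac1N\sum_i|Z_i-K_ig(\varepsilon_i)|^2=o_p(1). \tag{B.5}$$

Write $c_0=f_X(x)k_0$. Lemma B.3(a) and the Cauchy–Schwarz inequality give

$$\max_i|Z_i|=o_p(\sqrt N),\qquad \hat\Sigma:=\frac1N\sum_iZ_iZ_i^\top=c_0\Sigma^*+o_p(1).$$

We also have, uniformly in $y\in[-\infty,\infty]$,

$$M_n(y):=\frac1N\sum_iK_iZ_iI\{\hat\varepsilon_i\le y\}=c_0\Sigma^*A(y)+o_p(1). \tag{B.6}$$

To see this, replace $Z_i$ by $K_ig(\varepsilon_i)$ using (B.5). Split each coordinate of $g$ into its positive and negative parts. For such a part $g_0$, the function $y\mapsto\mathbb Q_n[K(u)^2g_0(e)I\{e\le y\}]$ is monotone. By Lemma B.3(a) it converges in probability at each point of $[-\infty,\infty]$ to a continuous limit, and hence uniformly. For $X_i\in W$, the indicator $I\{\hat\varepsilon_i\le y\}$ lies between the two indicators $I\{\varepsilon_i\le y\pm\sup_W|d|\}$. Uniform continuity of the limit gives (B.6).

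*The multiplier.* Equation (3.1) says that $\hat\eta$ is a critical point of

$$\ell(\eta)=\frac1N\sum_i\log(1+\eta^\top Z_i).$$

This function is strictly concave on its convex domain when $\hat\Sigma$ is positive definite, so it has at most one critical point.

Fix $M>0$. With probability tending to one, $\max_i|\eta^\top Z_i|\le1/2$ on the ball $|\eta|\le M/\sqrt N$. On this ball we then have

$$\ell(\eta)\le\eta^\top\bar Z-\tfrac14\eta^\top\hat\Sigma\eta .$$

Since $\bar Z=O_p(N^{-1/2})$, the bound is negative on the boundary of the ball with probability as close to one as we wish, provided $M$ and $n$ are large. As $\ell(0)=0$, there is then an interior maximum. Thus $\hat\eta$ exists with probability tending to one, and $\hat\eta=O_p(N^{-1/2})$.

The weights $w_i=np_i$ satisfy $w_i-1=-w_i\,\hat\eta^\top Z_i$ and $\max_i|w_i-1|=o_p(1)$. Consequently,

$$0=\frac1N\sum_iw_iZ_i=\bar Z-\{\hat\Sigma+o_p(1)\}\hat\eta,$$

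so that $\hat\eta=(c_0\Sigma^*)^{-1}\bar Z+o_p(N^{-1/2})$.

*The estimator.* We have $\sum_iK_i(I\{\hat\varepsilon_i\le y\}-\hat F_n(y|x))=0$. Also $\sup_y|\hat F_n(y|x)|$, $N^{-1}\sum|K_i|$ and $N^{-1}\sum|K_iZ_i|$ are $O_p(1)$. Therefore, uniformly in $y$,

$$\begin{aligned}\Big(\frac1N\sum_iw_iK_i\Big)\{\hat F_n^*(y|x)-\hat F_n(y|x)\}&=\frac1N\sum_i(w_i-1)K_i\big(I\{\hat\varepsilon_i\le y\}-\hat F_n(y|x)\big)\\&=-\hat\eta^\top\{M_n(y)-\hat F_n(y|x)M_n(\infty)+o_p(1)\}.\end{aligned}$$

The first factor on the left tends to $f_X(x)$ in probability. Now insert (B.6), $A(\infty)=0$ and the expansion of $\hat\eta$. □

**Proof of Theorem 3.1.** Existence and uniqueness of $\hat\eta$ and part (a) follow from Propositions B.4 and B.5. Combining these propositions with (B.3), (B.4) and $H_n=h^2H+o(h^2)$ gives

$$\sqrt N\{\hat F_n^*-F-h^2H^*-b^2B^*\}(y|x)=\frac{\mathbb G_n\phi_y-A(y)^\top\mathbb G_n\psi}{f_X(x)}+o_p(1)$$

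uniformly in $y$. The function $A$ is bounded, so the right-hand side converges weakly by Lemma B.3 and (v). The limit is centered Gaussian with covariance

$$\frac{Q\big[(\phi_y-A(y)^\top\psi)(\phi_z-A(z)^\top\psi)\big]}{f_X(x)^2}.$$

Using $E_x\varepsilon=0$ and $E_xg(\varepsilon)=0$, multiplication gives $Q[\psi\psi^\top]=f_X(x)S$ and $Q[\phi_y\psi]=-f_X(x)R(y)$. This proves (b). □

## C References

M. G. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

R. R. Bahadur (1966). *A note on quantiles in large samples.* Ann. Math. Statist. 37, 577–580.

S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.

R. M. Dudley (1967). *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes.* J. Funct. Anal. 1, 290–330.

L. Horváth and B. S. Yandell (1988). *Asymptotics of conditional empirical processes.* J. Multivariate Anal. 26, 184–206.

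N. C. Jain and M. B. Marcus (1975). *Central limit theorems for C(S)-valued random variables.* J. Funct. Anal. 19, 216–231.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Meth. Statist. 17, 241–260.

S. Kiwitt and N. Neumeyer (2010). *Estimating the conditional error distribution in nonparametric regression.* Preprint 2010-07, Universität Hamburg. A journal version appeared in Scand. J. Statist. 39 (2012). All our citations and corrections refer to the preprint.

A. N. Kolmogorov and V. M. Tikhomirov (1959). *ε-entropy and ε-capacity of sets in function spaces.* Uspekhi Mat. Nauk 14(2), 3–86.

H. L. Koul (1969). *Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression.* Ann. Math. Statist. 40, 1950–1979.

L. Kuipers and H. Niederreiter (1974). *Uniform Distribution of Sequences.* Wiley.

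U. U. Müller, A. Schick and W. Wefelmeyer (2004). *Estimating the error distribution function in nonparametric regression.* Technical report, arXiv:1810.01645.

A. B. Owen (1990). *Empirical likelihood ratio confidence regions.* Ann. Statist. 18, 90–120.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

W. Stute (1982). *The oscillation behavior of empirical processes.* Ann. Probab. 10, 86–107.

W. Stute (1986). *Conditional empirical processes.* Ann. Statist. 14, 638–647.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

A. W. van der Vaart and J. A. Wellner (2007). *Empirical processes indexed by estimated functions.* IMS Lecture Notes Monogr. Ser. 55, 234–252.

V. N. Vapnik and A. Ya. Chervonenkis (1974). *Theory of Pattern Recognition* (in Russian). Nauka.

N. Veraverbeke, I. Gijbels and M. Omelka (2014). *Preadjusted non-parametric estimation of a conditional distribution function.* J. R. Statist. Soc. B 76, 399–438.
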